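\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\transp}{\mathsf{T}}

\title{A Short Proof of the Regret Lower Bound for Online Learning of Quantum States with Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Tseng showed that regret $O(d^\gamma \log T)$ with $\gamma<2$ is impossible in online learning of $d$-dimensional quantum states with logarithmic loss.
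Their proof relies on the sample complexity lower bound for quantum state tomography.
We give a self-contained proof of about one page, in which the adversary plays fair random signs and the comparator is an explicit matrix built from majority votes.
It yields regret $\Omega(\min\{d^2,\sqrt{dT}\})$ for every $T\geq d^2$, which is optimal up to logarithmic factors.
We also identify exactly the sequences of horizons along which the exponent $2$ is necessary.
\end{abstract}

\section{Introduction} \label{sec_intro}

The states of a $d$-dimensional quantum system form the set $\mathcal{D}_d$ of \emph{density matrices}, the $d\times d$ complex positive semidefinite matrices of trace one.
\emph{Online learning of quantum states with logarithmic loss} (OLQS) is a prediction game on this set.
Physicist and Nature repeat the following steps for $t=1,\ldots,T$:
\begin{itemize}
\item Physicist, knowing the earlier rounds, selects $\rho_t\in\mathcal{D}_d$;
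\item Nature replies with a Hermitian matrix $A_t\neq0$ such that $0\leq A_t\leq I_d$;
\item Physicist pays $f_t(\rho_t)$, where $f_t(\rho)\coloneqq-\log\tr(A_t\rho)$.
\end{itemize}
Physicist is compared with the best fixed state in hindsight through
\[
\regret_T\coloneqq\sum_{t=1}^Tf_t(\rho_t)-\min_{\rho\in\mathcal{D}_d}\sum_{t=1}^Tf_t(\rho).
\]
The \emph{worst-case regret} of an algorithm is the supremum of this quantity over $A_1,\ldots,A_T$.
For a randomized algorithm, we first take the expectation over its internal randomness.

The game is due to \citet{Lin2021} and \citet{Zimmert2022}.
With diagonal matrices it becomes online portfolio selection \citep{Cover1991}, where the optimal regret for long horizons is of order $d\log T$ \citep{Ordentlich1998}.
With general matrices, Exponential Weights guarantees $O(d^2\log T)$ \citep{Zimmert2022}, Q-VB-FTRL guarantees $O(d^2\log(d+T))$ \citep{Tseng2025}, and Q-Soft-Bayes \citep[Theorem 3.3]{Lin2021} guarantees, on every sequence,
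\begin{equation}
\regret_T\leq2\sqrt{Td\log d}+\log d. \label{eq_soft_bayes}
\end{equation}
The main theorem of \citet{Li2026} says that the step from $d\log T$ to $d^2\log T$ cannot be avoided.

\begin{theorem}[\citet{Li2026}] \label{thm_main}
Fix $\gamma<2$.
In the regime $T\gg d^2\log d$, there is no OLQS algorithm whose worst-case regret is $O(d^\gamma\log T)$.
\end{theorem}

As in their proof, the bound being excluded is one that holds throughout the regime with a constant independent of $d$ and $T$.
Section \ref{sec_horizons} also treats the question along any prescribed sequence of horizons.

Li and Tseng turn an OLQS algorithm into a tomography procedure.
Their analysis uses the norm constant of complex projective $4$-designs \citep{Matthews2009}, Pinsker's inequality, shrinkage of the iterates, and a high-probability online-to-batch conversion \citep{Mehta2017}.
The contradiction then comes from the $\Omega(d^3/\varepsilon^2)$ sample lower bound for tomography \citep{Haah2017,Lowe2025}.

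Subsequently, \citet[Section 10.30.21]{Senge2026} announced the lower bound $\frac{d^2-1}{2}\log T-c_d$ with an explicit $c_d$.
This also implies Theorem \ref{thm_main}, and it determines the minimax rate for long horizons.
We know that result from the summary in the cited report and have not examined its proof.

Theorem \ref{thm_main} does not, however, require a lower bound that grows with $\log T$.
Constant regret on each of $\Omega(d^2)$ coins, at a horizon polynomial in $d$, is enough.
In this paper, we obtain such a bound directly.

\begin{theorem} \label{thm_explicit}
Let $d\geq2$, $k\coloneqq\lfloor d/2\rfloor$, and $T\geq k^2$.
Every OLQS algorithm has worst-case regret at least
\[
\frac1{16}\min\left\{k^2,\sqrt{kT}\right\}.
\]
\end{theorem}

In each round of our construction, Nature picks one of $k^2$ matrix entries at random and attaches a fair sign to it.
Physicist cannot profit from pure noise, whereas the comparator can bias every entry toward its majority sign.
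The proof uses Jensen's inequality, H\"older's inequality, and $\log(1+u)\geq u-u^2$.
It involves no tomography, design, packing, prior, volume, entropy, or concentration inequality, and it depends on no cited result.

The individual devices are familiar.
Random-sign adversaries are standard in online learning \citep{CesaBianchi2006,Abernethy2009}.
The closest use we know is by \citet{Hazan2012}, who prove lower bounds for entrywise matrix prediction with Lipschitz losses, and whose algorithm embeds a rectangular matrix in positive semidefinite matrices with bounded diagonal.
Our block matrix is the Gram matrix behind the semidefinite description of the max-norm \citep{Srebro2005}.
Sign perturbations of $I_d/d$ also appear in tomography lower bounds \citep{Acharya2025}.
The bound on a first moment through the second and fourth is the classical proof of Khintchine's inequality; see \citet{Berger1997}.

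\paragraph{Notation}
We write $[k]$ for $\{1,\ldots,k\}$, $e_1,\ldots,e_d$ for the standard basis, $I_d$ for the identity matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.
Inequalities between matrices refer to the positive semidefinite order.
Logarithms are natural.
Throughout, $d\geq2$ and $k=\lfloor d/2\rfloor$.

\section{Preliminaries on Nature's Moves and the Comparators} \label{sec_prelim}

Let $\mathcal{I}\coloneqq[k]\times[k]\times\{-1,1\}$.
Nature will only play the $2k^2$ rank-one projections
\[
A(x)\coloneqq\tfrac12(e_i+se_{k+j})(e_i+se_{k+j})^\transp,\qquad x=(i,j,s)\in\mathcal{I}.
\]
The cross terms cancel when we sum over $s$, so
\begin{equation}
\sum_{x\in\mathcal{I}}A(x)=k\sum_{l=1}^{2k}e_le_l^\transp\leq kI_d. \label{eq_sum}
\end{equation}

\begin{lemma} \label{lem_cube}
For every real $k\times k$ matrix $B$ with all $|B_{ij}|\leq1/\sqrt k$, there is a state $\rho_B\in\mathcal{D}_d$ such that
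\[
\tr\left(A(i,j,s)\rho_B\right)=\frac{1+sB_{ij}}{2k},\quad\text{for all }(i,j,s)\in\mathcal{I}.
\]
\end{lemma}

\begin{proof}
The matrix
\[
\begin{pmatrix}I_k&B\\B^\transp&B^\transp B\end{pmatrix}
=\begin{pmatrix}I_k&B\end{pmatrix}^\transp\begin{pmatrix}I_k&B\end{pmatrix}
\]
is positive semidefinite, and its diagonal entries are at most $1$ because $\sum_iB_{ij}^2\leq1$.
Raising them all to $1$ gives a positive semidefinite matrix $G$ of trace $2k$.
Let $\rho_B\coloneqq G/(2k)$, with a zero row and column appended if $d$ is odd.
The trace in question equals $(G_{ii}+G_{k+j,k+j}+2sG_{i,k+j})/(4k)=(1+sB_{ij})/(2k)$.
\end{proof}

\section{Regret Lower Bound for Online Learning of Quantum States} \label{sec_proof}

Suppose that Nature plays $A_t=A(x_t)$ with $x_t=(i_t,j_t,s_t)$.
Define the average number of rounds per entry and the $k\times k$ matrix $S$ of signed counts by
\begin{equation}
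n\coloneqq\frac{T}{k^2},\qquad S_{ij}\coloneqq\sum_{t=1}^Ts_t\,\mathbf{1}\{(i_t,j_t)=(i,j)\}. \label{eq_counts}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_explicit}]
Draw $x_1,\ldots,x_T$ independently and uniformly from $\mathcal{I}$.
It suffices to bound the expected regret from below.

\emph{Physicist's loss.}
By \eqref{eq_sum}, $\E A_t\leq I_d/(2k)$.
Since $A_t$ is independent of $\rho_t$, Jensen's inequality gives
\begin{equation}
\E f_t(\rho_t)\geq-\log\E\tr(A_t\rho_t)\geq\log(2k). \label{eq_physicist}
\end{equation}

\emph{The comparator's loss.}
Let $\delta\coloneqq\frac14\min\{1/\sqrt n,1/\sqrt k\}$ and $B_{ij}\coloneqq\delta\sign(S_{ij})$.
By Lemma \ref{lem_cube} and the inequality $\log(1+u)\geq u-u^2$, valid for $|u|\leq1/2$,
\begin{equation}
\sum_{t=1}^Tf_t(\rho_B)=T\log(2k)-\sum_{t=1}^T\log(1+s_tB_{i_tj_t})\leq T\log(2k)-\delta\sum_{i,j}|S_{ij}|+T\delta^2. \label{eq_comparator}
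\end{equation}

\emph{The majority margins.}
Each $S_{ij}$ is a sum of $T$ independent symmetric variables with values in $\{-1,0,1\}$, each non-zero with probability $1/k^2$.
Thus $\E S_{ij}^2=n$ and, as $n\geq1$, $\E S_{ij}^4\leq n+3n^2\leq4n^2$.
By H\"older's inequality,
\begin{equation}
\E|S_{ij}|\geq\frac{(\E S_{ij}^2)^{3/2}}{(\E S_{ij}^4)^{1/2}}\geq\frac{\sqrt n}{2}. \label{eq_margin}
\end{equation}

Combining \eqref{eq_physicist}--\eqref{eq_margin} with $T=k^2n$ and $\delta\sqrt n\leq1/4$, we obtain
\[
\E\regret_T\geq k^2\left(\frac{\delta\sqrt n}{2}-\delta^2n\right)\geq\frac{k^2\delta\sqrt n}{4}=\frac1{16}\min\left\{k^2,\sqrt{kT}\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $T=d^3$, which lies in the regime $T\gg d^2\log d$.
By Theorem \ref{thm_explicit}, a regret bound $Cd^\gamma\log T$ would force $\lfloor d/2\rfloor^2/16\leq3Cd^\gamma\log d$.
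Since $\gamma<2$, this fails for all large $d$.
\end{proof}

\begin{remark}
The block $B^\transp B$ in Lemma \ref{lem_cube} is what makes random matrix estimates unnecessary.
With $I_k$ in its place, positivity would be a constraint on the operator norm of $B$.
Nature's moves never read the off-diagonal entries of this block, so we may choose them to make positivity automatic.
\end{remark}

All matrices $A(x)$ and $\rho_B$ are real.
The same proof therefore covers the real game, for which \citet{Li2026} use a separate reduction.

\begin{corollary}
Theorems \ref{thm_main} and \ref{thm_explicit} remain true when Nature, Physicist, and the comparator are restricted to real symmetric matrices.
\end{corollary}

\section{Regret Lower Bound along Prescribed Horizons} \label{sec_horizons}

The proof of Theorem \ref{thm_main} is complete, and this section addresses a finer question: for which individual sequences $T=T(d)$ is the exponent $2$ necessary?
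The condition $T\gg d^2\log d$ is not sufficient for this, since at $T\approx d^{5/2}$ the bound \eqref{eq_soft_bayes} is $O(d^{7/4}\log T)$.

To handle very long horizons, we need a lower bound that grows with $\log T$.
Such a bound, with a better leading constant than the one below, was announced by \citet{Senge2026}.
We include a proof because Lemma \ref{lem_cube} makes it short.
It follows the coding arguments of \citet{Rissanen1984} and \citet{Shtarkov1987}.

\begin{proposition} \label{prop_log}
For every $T\geq1$, every OLQS algorithm has worst-case regret at least $(k^2/2)\log(T/d^3)$.
\end{proposition}

\begin{proof}
The losses are convex, so replacing each prediction by its mean lets us assume that the algorithm is deterministic.
Let $R$ be its worst-case regret, which we may assume finite.
For $\mathbf{x}=(x_1,\ldots,x_T)\in\mathcal{I}^T$ and $B$ in the cube $[-1/\sqrt k,1/\sqrt k]^{k\times k}$, define
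\[
q(\mathbf{x})\coloneqq\prod_{t=1}^T\frac{\tr(A(x_t)\rho_t)}{k},\qquad
p_B(\mathbf{x})\coloneqq\prod_{t=1}^T\frac{\tr(A(x_t)\rho_B)}{k}=\prod_{t=1}^T\frac{1+s_tB_{i_tj_t}}{2k^2}.
\]
The definition of regret gives $p_B\leq\eu^Rq$.
Since $\rho_t$ depends only on $x_1,\ldots,x_{t-1}$, summing over $x_T,\ldots,x_1$ in this order and using \eqref{eq_sum} gives $\sum_{\mathbf{x}}q(\mathbf{x})\leq1$.

Let $n$ and $S=S(\mathbf{x})$ be as in \eqref{eq_counts}.
Under the product distribution $p_B$, the entry $S_{ij}$ has mean $nB_{ij}$ and variance at most $n$.
Hence $\|S/n-B\|_{\mathrm F}^2$ has mean at most $k^2/n$, and Jensen's inequality gives
\[
\eu^{-k^2/2}\leq\sum_{\mathbf{x}}p_B(\mathbf{x})\,\eu^{-\frac n2\|S(\mathbf{x})/n-B\|_{\mathrm F}^2}
\leq\eu^R\sum_{\mathbf{x}}q(\mathbf{x})\,\eu^{-\frac n2\|S(\mathbf{x})/n-B\|_{\mathrm F}^2}.
\]
Integrate over $B$ in the cube, whose volume is $(4/k)^{k^2/2}$.
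Each Gaussian on the right has integral at most $(2\pi/n)^{k^2/2}$.
Therefore
\[
R\geq\frac{k^2}{2}\log\frac{2T}{\pi\eu k^3}\geq\frac{k^2}{2}\log\frac{T}{d^3},
\]
where the last step uses $k\leq d/2$ and $\pi\eu<16$.
\end{proof}

\begin{corollary} \label{cor_horizons}
Let $T=T(d)\geq d^2$ be a sequence of horizons.
Along this sequence, worst-case regret $O(d^\gamma\log T)$ is unattainable for every $\gamma<2$ if and only if
\[
\limsup_{d\to\infty}\frac{\log T(d)}{\log d}\geq3.
\]
\end{corollary}

\begin{proof}
Suppose that the condition holds, and pass to a subsequence on which $T\geq d^{3-o(1)}$.
Let $R$ be the worst-case regret of any algorithm.
When $T\leq d^4$, Theorem \ref{thm_explicit} gives $R/\log T\geq d^{2-o(1)}$.
When $T>d^4$, Proposition \ref{prop_log} gives $R/\log T\geq k^2/8$.
So $R/(d^\gamma\log T)$ is unbounded for every $\gamma<2$.

If the condition fails, then $T\leq d^{3-\varepsilon}$ for some $0<\varepsilon\leq1$ and all large $d$.
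The bound \eqref{eq_soft_bayes} is then $O(d^{2-\varepsilon/2}\log T)$.
\end{proof}

\section{Concluding Remarks}

The quadratic dependence on the dimension in OLQS has an elementary cause.
A single density matrix can hold the biases of $\lfloor d/2\rfloor^2$ coins, each chosen freely up to size about $1/\sqrt d$.
After about $d$ tosses per coin, the empirical biases of fair coins are of that size, and hindsight gains a constant on every coin.

Together with \eqref{eq_soft_bayes} and the guarantee for Exponential Weights, Theorem \ref{thm_explicit} determines the minimax regret up to logarithmic factors for all $T\geq d^2$.
In particular, Q-Soft-Bayes is optimal within a factor $O(\sqrt{\log d})$ when $d^2\leq T\leq d^3$.
Our argument does not decide whether this factor is necessary, and it does not give the optimal constant in front of $d^2\log T$.

\end{document}
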